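\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf The Exact Privacy Cost of Almost Sure Convergence\\ under Directional Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
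Almost sure convergence concerns infinitely many iterates, whereas differentially private
stochastic gradient descent (DP-SGD) spends privacy at every step. We ask whether any
first-order method can converge almost surely with a single $(\epsilon,\delta)$ budget for its
whole trajectory. We work in the setting of Mukherjee and Liu: smoothness, strong convexity,
and directional invariance with constant $D$. Here the minimizer is insensitive to individual
records, and we give an almost surely convergent method each of whose iterates is private with
$\delta=e^{-\Omega(\epsilon Dn)}$ on $n$ records. The trajectory behaves differently. For every
finite $\epsilon$, every dimension, and every condition number of at least $9/D$, almost sure
convergence with a private trajectory is possible if and only if
$\delta\ge(\lfloor(1-D)n\rfloor+1)/n$. Thus no method improves on exposing a random $1-D$
fraction of the data, however large $n$ is. The bound $\delta\ge1-D$ persists for convex losses
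with a common minimizer in dimension at least two. For general smooth losses, convergence with
probability $p$ already requires $\delta\ge p(1-D)/2$.
\end{abstract}

\section{Introduction}

When a model is trained on sensitive data and its checkpoints are shared, an observer sees a
trajectory. Differential privacy (DP \cite{dwork}) should then cover all checkpoints jointly.
For DP-SGD \cite{abadi} this is done by composition, and the resulting budget grows without
bound as training continues.

The work of Mukherjee and Liu \cite{ml25} studies the almost sure convergence of DP-SGD and its
momentum variants, with privacy certified for each update separately. Its distinctive hypothesis
is \emph{directional invariance}: the mean cosine between a stochastic gradient and the true
gradient is at least $D>0$. It is natural to ask whether a better method could converge almost
surely with one budget for the entire run. Usually this is impossible for a trivial reason, namely
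that neighboring datasets have different minimizers. Directional invariance removes that reason.
Two datasets that satisfy it have the same minimizer unless they differ in a $D$ fraction of
their records (Proposition~\ref{prop:stable}).

Earlier results do not settle the question. The bias bounds of \cite{koloskova} are specific to
clipping, and the follow-up \cite{ml26} assumes bounded gradient noise and does not analyze
privacy. The authors of \cite{asi} obtain nearly exponential private rates for interpolation
problems with growth, and \cite{altschuler} bounds the privacy loss of the last iterate of noisy
SGD uniformly in time. Both concern a single output. The closest lower bounds concern thresholds.
The work of \cite{bun} rules out privately finding an interior point in an infinite domain when
$\delta\le c/n^2$. The work of \cite{cohen} rules out monitoring a count of $n$ events over an
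unbounded horizon when $\delta\le c/n$, and observes that this problem becomes solvable at
$\delta=O(1/n)$. Lastly, \cite{mehrotra} gives obstructions to language identification in the
limit under pure DP. None of these results applies to a fixed $\delta>0$ once $n$ is large.

This paper determines the exact threshold for all first-order methods. Almost sure convergence
with a private trajectory is possible precisely when $\delta\ge(\lfloor(1-D)n\rfloor+1)/n$
(Theorem~\ref{thm:exact}). The threshold is independent of $\epsilon$ and, for $D<1$, does not
vanish as $n$ grows. We extend the lower bound to convex losses (Theorem~\ref{thm:convex}) and to
convergence with positive probability (Theorem~\ref{thm:p}). We then show that an exponentially
small $\delta$ suffices when only the last iterate is released (Theorem~\ref{thm:last}). As in
\cite{cohen}, our adversary builds its input in stages from the behavior of the method. It also
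adapts the locking sequences of inductive inference \cite{blum}. The new step is an ordering of
the stages under which the first failure to converge exposes many records at once.

\section{Preliminaries and Assumptions}

We fix the privacy notion, the class of methods, and a finite-sum form of the assumptions of
\cite{ml25}.

\begin{definition}[Differential Privacy \cite{dwork}]
Let $0\le\epsilon<\infty$. A random output $\mathcal M(S)$ is $(\epsilon,\delta)$-DP if
\[
\Pb(\mathcal M(S)\in A)\le e^\epsilon\,\Pb(\mathcal M(S')\in A)+\delta
\]
for all Borel sets $A$ and all datasets $S,S'$ that differ in one record.
\end{definition}

\noindent\textbf{Problem statement:} A dataset is a list $S=(f_1,\dots,f_n)$ of loss functions on
$\Rb^d$, called records. The goal is to approach the minimizer $\xv^*$ of $f=\frac1n\sum_if_i$.
The stochastic gradient of \cite{ml25} corresponds to $\nabla f_i$ with $i$ uniform in
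$[n]=\{1,\dots,n\}$. We write $\dir\pv=\pv/\|\pv\|$ and $\dir\mathbf 0=\mathbf 0$. This is the
limit of $\mathrm{clip}_q(\pv)/q$ as the clipping level $q$ tends to zero.

\begin{definition}[First-Order Method]
A method has a random seed, uniform on $[0,1]$, and publishes iterates $\xv_1,\xv_2,\dots$ in
$\Rb^d$. Before each iterate it makes finitely many adaptive queries. A query at $\xv$ returns
the exact values $f_i(\xv)$ and $\nabla f_i(\xv)$ for all $i$. Every decision is a Borel function
of the seed and the earlier answers. The method is \emph{$(\epsilon,\delta)$-private} if the
sequence $(\xv_t)_{t\ge1}$ is $(\epsilon,\delta)$-DP. It \emph{converges} if $\xv_t\to\xv^*$.
\end{definition}

The queries, their number, and the internal state are all hidden. The class contains DP-SGD and
its momentum variants, with any rules for step sizes, batches, clipping, and noise.

\begin{assumption}[$L$-smoothness]\label{as:L}
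Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[$\mu$-strong convexity]\label{as:mu}
The average $f$ is $\mu$-strongly convex, where $\mu>0$.
\end{assumption}

\begin{assumption}[Directional Invariance \cite{ml25}]\label{as:D}
For a constant $D\in(0,1]$ and all $\xv$,
\[
\frac1n\sum_{i=1}^n\langle\nabla f(\xv),\dir\nabla f_i(\xv)\rangle\ge D\|\nabla f(\xv)\|.
\]
\end{assumption}

All datasets satisfy Assumption~\ref{as:L}. Those that also satisfy Assumptions~\ref{as:mu}
and~\ref{as:D} are \emph{admissible}. As usual (see, e.g., \cite{asi}), privacy is required on
all datasets, while convergence is required only on admissible ones. The parameters are known to
the method. \textbf{All lower bounds below assume $L\ge9\mu/D$.}

\begin{remark}
We do not use the convergence theorems of \cite{ml25}, which need a further hypothesis. For
$n\ge5$, let $f_i(x)=\frac12(x-a_i)^2$ with $(a_i)=(2q,2q,-4q,0,\dots,0)$. Then $x^*=0$ and
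Assumption~\ref{as:D} holds with $D=1-4/n$. The mean clipped gradient is nondecreasing and equals
$((n-3)x-q)/n$ on $[-q,q]$. By the Robbins--Siegmund theorem \cite{robbins}, DP-SGD with the step
sizes of \cite{ml25} converges almost surely to $q/(n-3)\ne x^*$. The gap lies in Proposition~2 of
\cite{ml25}, which treats the gradient as unbiased conditionally on not being clipped. Our
methods use normalized gradients instead.
\end{remark}

\begin{proposition}\label{prop:stable}
Admissible datasets with different minimizers differ in at least $Dn$ records.
\end{proposition}

\begin{proof}
Let $f,\tilde f$ be their averages and let $\xv$ minimize $f+\tilde f$. Then
$\nabla f(\xv)=-\nabla\tilde f(\xv)\ne\mathbf 0$. Assumption~\ref{as:D} for both datasets gives
$\sum_i\langle\dir\nabla f(\xv),\dir\nabla f_i(\xv)-\dir\nabla\tilde f_i(\xv)\rangle\ge2Dn$.
Each term is at most $2$, and it vanishes if $f_i=\tilde f_i$.
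\end{proof}

\section{Background and Lemmas on Hard Families}

Our hard datasets are described scale by scale. A \emph{letter} is a pair $(s,B)$ with
$s\in\{-1,1\}$ and $B\subseteq[n]$. A \emph{word} is a sequence of letters
$u=(s_\ell,B_\ell)_{\ell\ge0}$, and words carry the product topology. The sign $s_\ell$ locates
the minimizer at scale $\ell$, and $B_\ell$ lists the records that are unreliable at that scale.

The method must converge while the sets $B_\ell$ are small, and it cannot once they are all of
$[n]$. We allow the large sets one at a time. If convergence stops when a set $R$ is first
allowed, every $i\in R$ is exposed. Indeed, without record $i$ the method cannot distinguish $R$
from $R\setminus\{i\}$, which was allowed earlier. The lemmas below turn this statement about
limits into one about finitely many iterates on a single dataset.

\begin{definition}[Family of Order $k$]
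Let $1\le k\le n$. A family assigns to each word $u$ a dataset $S(u)$ and a target
$\zv(u)\in\Rb^d$ such that:
\begin{enumerate}
\item[(F1)] The answer to a query at $\xv$ is continuous in $(u,\xv)$. The target is a continuous
injective function of the sign sequence.
\item[(F2)] Record $i$ depends only on the signs and on $\{\ell:i\in B_\ell\}$.
\item[(F3)] If $|B_\ell|<k$ for all $\ell$, then $S(u)$ is admissible with minimizer $\zv(u)$.
\end{enumerate}
\end{definition}

Fix a family and an $(\epsilon,\delta)$-private method. Put $S^0(u)=S(u)$. For $i\in[n]$, let
$S^i(u)$ be $S(u)$ with record $i$ replaced by $\frac L2\|\xv\|^2$. Let $X^i(u)$ be the trajectory
on $S^i(u)$, and let $C^i(u)$ be the set of seeds for which it converges to $\zv(u)$. The symbol
$\Pb$ refers to the seed. By (F1), these objects are jointly Borel in the word and the seed.

A point $\xv$ is \emph{settled} for $u$ if all words beginning with some fixed prefix of $u$ give
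the same answer at $\xv$. A \emph{pattern} is a random word whose sets and finitely many initial
signs are fixed, the other signs being independent fair coins. A pattern is \emph{local} if every
fixed point is almost surely settled for it. Finally, $u$ is \emph{regular} if for all $t$ and
$\gamma>0$ it has a prefix $w$ with the following property: for all words $v,v'$ beginning with
$w$ and all $0\le i\le n$, the first $t$ iterates of $X^i(v)$ and $X^i(v')$ agree with probability
at least $1-\gamma$. The regular words form a $G_\delta$ set.

\begin{lemma}\label{lem:regular}
A word drawn from a local pattern is almost surely regular.
\end{lemma}

\begin{proof}
Fix the seed and $i$. At any point, only countably many answers arise from words for which that
point is settled, since there are countably many prefixes. By induction on the number of queries,
the points that the method can query after receiving only such answers form a countable set. This
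set does not depend on $u$. Almost surely all its points are settled for $u$, and then every query
of the run on $S^i(u)$ is settled.

By Fubini's theorem, for almost every $u$ this holds for almost every seed. The first $t$ iterates
are then determined by a prefix of $u$ whose length is finite and depends on the seed. Choose a
deterministic length that exceeds it, for all $i$, with probability at least $1-\gamma$.
\end{proof}

\begin{lemma}\label{lem:check}
Let $u$ be regular and $\gamma>0$. There are a prefix $w$ of $u$ and a Borel set $A$ of
trajectories, depending on finitely many iterates, such that
\[
\Pb\big(\{X^i(v)\in A\}\,\triangle\,C^i(u)\big)\le\gamma
\]
for all $0\le i\le n$ and all words $v$ beginning with $w$.
\end{lemma}

\begin{proof}
The sets depending on finitely many iterates form an algebra that generates the Borel sets. Under
the sum of the laws of $X^0(u),\dots,X^n(u)$, the set of sequences converging to $\zv(u)$ is
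therefore within $\gamma/2$ of such a set $A$. Now apply regularity with error $\gamma/2$.
\end{proof}

A \emph{$\gamma$-chain} is a list of regular words $u_0,\dots,u_M$ with prefixes $w_0,\dots,w_M$,
each extending the one before, such that Lemma~\ref{lem:check} holds for $u_m$ and $w_m$ with error
$2^{-m-1}\gamma$. Any regular word beginning with the last prefix can be appended, and its own
prefix can be taken as long as we wish. The events of first failure along a chain are
\[
E^i_m=\Big(\bigcap_{l<m}C^i(u_l)\Big)\setminus C^i(u_m).
\]

\begin{lemma}[Exposure]\label{lem:exposure}
For every $\gamma$-chain and all sets $J_0,\dots,J_M\subseteq[n]$,
\[
\sum_m|J_m|\,\Pb(E^0_m)\le n\delta+2ne^\epsilon\gamma+e^\epsilon\sum_m\sum_{i\in J_m}\Pb(E^i_m).
\]
\end{lemma}

\begin{proof}
Let $A_m$ be the sets from Lemma~\ref{lem:check}. Let $W_i$ be the union of the disjoint sets
$(\bigcap_{l<m}A_l)\setminus A_m$ over those $m$ with $i\in J_m$. The word $u_M$ begins with every
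$w_m$. Hence, for $a\in\{0,i\}$,
\[
\Big|\Pb(X^a(u_M)\in W_i)-\sum_{m:\,i\in J_m}\Pb(E^a_m)\Big|\le\gamma .
\]
Apply privacy to $W_i$ and the neighbors $S^0(u_M)$ and $S^i(u_M)$, and sum over $i\in[n]$.
\end{proof}

List the subsets of $[n]$ of size at least $k$ as $R_1,\dots,R_N$, in order of nondecreasing size.
For $0\le j\le N$, let $\Sigma_j$ consist of the letters $(s,B)$ with $|B|<k$ or
$B\in\{R_1,\dots,R_j\}$. Let $\pi_i$ delete $i$ from every set. If $(s,B)\in\Sigma_j$ and
$i\in R_j$, then $B\setminus\{i\}$ is either smaller than $R_j$ or equal to $B\ne R_j$. Therefore
\begin{equation}\label{eq:blind}
\pi_i\Sigma_j=\pi_i\Sigma_{j-1}\subseteq\Sigma_{j-1}\qquad\text{for all }i\in R_j .
\end{equation}

\begin{lemma}[Locking]\label{lem:lock}
Consider a family of order $k$ in which every pattern is local. Suppose that, whenever the sets
are fixed and eventually equal to $[n]$, there is an infinite set of signs on which the dataset
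does not depend. If the method converges almost surely on every admissible $S(u)$, then
$\delta\ge k/n$.
\end{lemma}

\begin{proof}
A \emph{deletion} removes one index from all sets beyond some position. Call a word \emph{tame}
if it is regular and remains so after any finite sequence of deletions. There are countably many
such sequences. By Lemma~\ref{lem:regular}, a word drawn from any pattern is almost surely tame.

Fix $\gamma\in(0,1)$. We build a $\gamma$-chain in phases $0,\dots,N$. At any moment, let $w$ be
the last prefix chosen, initially empty. Let $G^i$ be the intersection of the events $C^i(u_m)$
over the words chosen so far, initially the whole seed space.

In phase $j<N$, as long as some tame $u\in w\Sigma_j^{\Nb}$ satisfies
\[
\Pb(G^i\setminus C^i(u))>\gamma^{N-j}\quad\text{for some }i\in[n],
\]
append it. Each such word lowers $\sum_{i\in[n]}\Pb(G^i)$ by more than $\gamma^{N-j}$. Phase $j$
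therefore contains at most $n/\gamma^{N-j}$ words.

In phase $N$, consider the pattern that continues $w$ with all sets equal to $[n]$. Condition on
the seed and on all signs outside the infinite set in the hypothesis. This fixes $X^0(u)$, while
$\zv(u)$ has no atoms. Hence $\Pb(C^0(u))=0$ for almost every $u$. Append one tame word with this
property.

Put $J_m=\emptyset$ for words of phase $0$, and $J_m=R_j$ for words of phase $j\ge1$. The words of
phase $0$ give admissible datasets, so $\Pb(E^0_m)=0$ for them. The last word ensures
$\sum_m\Pb(E^0_m)=1$. Thus the left side in Lemma~\ref{lem:exposure} is at least $k$.

Now let $u_m$ belong to phase $j\ge1$, and let $i\in R_j$. Take $w$ and $G^i$ as they were at the
end of phase $j-1$, so that $u_m\in w\Sigma_j^{\Nb}$. Delete $i$ from the sets after $w$. The
resulting word $u'$ is tame and lies in $w\Sigma_{j-1}^{\Nb}$ by \eqref{eq:blind}. Moreover,
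$C^i(u')=C^i(u_m)$ by (F2). Since phase $j-1$ had stopped,
\[
\Pb(E^i_m)\le\Pb(G^i\setminus C^i(u'))\le\gamma^{N-j+1}.
\]
Each phase therefore contributes at most $n^2\gamma$ to the double sum in
Lemma~\ref{lem:exposure}. We obtain $k\le n\delta+e^\epsilon(2n+Nn^2)\gamma$. Let $\gamma\to0$.
\end{proof}

Three of our families use nested intervals, as in the resisting oracles of \cite{nemirovski}. Put
\[
\rho=e^{-8/D},\qquad c_\ell=\tfrac1{10}\sum_{j<\ell}s_j\rho^j,\qquad
I_\ell=[c_\ell-\rho^\ell,c_\ell+\rho^\ell],\qquad z=\lim_\ell c_\ell ,
\]
and call $I_\ell\setminus I_{\ell+1}$ the $\ell$th \emph{shell}. Define $F(x)=x^2/2$ outside
$I_0$, and
\[
F(z)=0,\qquad F(c_\ell\pm\rho^\ell)=\rho^{2\ell}/2,\qquad F'(c_\ell\pm\rho^\ell)=\pm\rho^\ell .
\]
Interpolate by a cubic on each of the two components of each shell. A component has length
$\Lambda\rho^\ell$ with $\Lambda=1-\rho\pm\frac1{10}$. On it, $F''$ is affine with end values
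\[
\frac{3(1-\rho^2)}{\Lambda^2}-\frac{2+4\rho}{\Lambda}
\qquad\text{and}\qquad
\frac{4+2\rho}{\Lambda}-\frac{3(1-\rho^2)}{\Lambda^2}.
\]
Since $\rho\le e^{-8}$, these lie in $[\frac12,2]$. So $h=F'$ is Lipschitz with
$\frac12\le h'\le2$ almost everywhere, and $h^2\le4F$. Outside $I_\ell$, the function $F$ depends
only on the first $\ell$ signs. Given $\frac94$-Lipschitz functions $g_i:\Rb\to\Rb$, we form the
$L$-smooth records
\begin{equation}\label{eq:lift}
f_i(x,\yv)=\frac{4L}9\Big(\int_{-1}^xg_i+\frac12\|\yv\|^2\Big),\qquad(x,\yv)\in\Rb\times\Rb^{d-1},
\end{equation}
with target $(z,\mathbf 0)$.

\begin{lemma}\label{lem:lift}
Let $\bar g=\frac1n\sum_ig_i$. Suppose that $\bar g'\ge D/4$ almost everywhere, and that at every
point $|g_i|\le|h|$ for all $i$ and
\[
\#\{i:g_i=h\}-\#\{i:g_ih<0\}\ge Dn .
\]
Then the dataset \eqref{eq:lift} is admissible with minimizer $(z,\mathbf 0)$.
\end{lemma}

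\begin{proof}
The average is strongly convex with constant $LD/9\ge\mu$, and $g_i(z)=0$ for all $i$. At $x=z$
all gradients coincide, so Assumption~\ref{as:D} holds there. Otherwise assume by symmetry that
$h=h(x)>0$, and put $r=\|\yv\|$.

Every odd nondecreasing $\psi$ satisfies $\frac1n\sum_i\psi(g_i)\ge D\psi(h)$. The choice
$\psi(a)=a$ gives $Dh\le\bar g\le h$. The choice $\psi(a)=a/\sqrt{a^2+r^2}$, with $\psi(0)=0$,
together with $|g_i|\le h$, gives
\[
\frac1n\sum_i\big\langle(\bar g,\yv),\dir(g_i,\yv)\big\rangle
\ge\frac{Dh\bar g+r^2}{\sqrt{h^2+r^2}}\ge D\sqrt{\bar g^2+r^2}.
\]
The last inequality follows by squaring, because $D(h^2+\bar g^2)\le2h\bar g$.
\end{proof}

\section{Almost Sure Convergence Analysis with a Finite Privacy Budget}

In this section we treat smooth losses, convex losses, and convergence with positive probability.

\subsection{Smooth Losses}

\begin{theorem}[Exact Threshold]\label{thm:exact}
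Let $n,d\ge1$, $0\le\epsilon<\infty$, and $L\ge9\mu/D$. An $(\epsilon,\delta)$-private first-order
method that converges almost surely on every admissible dataset exists if and only if
\[
\delta\ge\frac{\lfloor(1-D)n\rfloor+1}{n}.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor(1-D)n\rfloor+1\le n$.

\textbf{Upper Bound.} Draw one uniformly random $k$-subset $R\subseteq[n]$, start at the origin,
and run
\[
\xv_{t+1}=\xv_t-\frac1{tk}\sum_{i\in R}\dir\nabla f_i(\xv_t).
\]
A record affects the trajectory only if it lies in $R$, so the method is $(0,k/n)$-private.
Dropping $n-k$ terms from Assumption~\ref{as:D} and using smoothness gives
\[
f(\xv_{t+1})\le f(\xv_t)-\frac{k-(1-D)n}{tk}\|\nabla f(\xv_t)\|+\frac L{2t^2}.
\]
Since $k>(1-D)n$, the values $f(\xv_t)$ converge and $\liminf_t\|\nabla f(\xv_t)\|=0$. Strong
convexity gives $\xv_t\to\xv^*$ for every $R$.

\textbf{Lower Bound.} We build a family of order $k$. Let $\theta_i:(0,\infty)\to[0,1]$ equal $1$
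on $[\frac12,\infty)$. For $\ell\ge1$, set $\theta_i(\rho^{2\ell}/2)=0$ if
$i\in B_{\ell-1}\cap B_\ell$, and $\theta_i(\rho^{2\ell}/2)=1$ otherwise. Between these points,
let $\theta_i$ be affine in the logarithm of its argument. Use \eqref{eq:lift} with
\[
g_i(x)=\theta_i(F(x))\,h(x),\qquad g_i(z)=0 .
\]
Property (F2) is clear. Almost everywhere,
\[
|g_i'-\theta_i(F)h'|=|\theta_i'(F)|\,h^2\le\frac{4F}{2F\log(1/\rho)}=\frac D4,
\]
so $-D/4\le g_i'\le9/4$. On the $\ell$th shell, $g_i=h$ for all $i\notin B_\ell$, and
$g_i/h\in[0,1]$ for all $i$. If $|B_\ell|<k$, at least $Dn$ indices lie outside $B_\ell$, and so
$\bar g'\ge D/2-D/4$. Lemma~\ref{lem:lift} gives (F3).

Since $F$ takes the same value at both ends of $I_\ell$, we have $\int_{I_\ell}g_i=0$. Answers at
points with $x\notin I_\ell$ therefore depend only on the first $\ell+1$ letters. Together with
$|g_i|\le\rho^\ell$ on $I_\ell$, this gives (F1). It also shows that all points with $x\ne z$ are
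settled, so every pattern is local. Finally, if $B_\ell=[n]$ for all $\ell\ge m$, then every $g_i$
vanishes on $I_{m+1}$, and the dataset does not depend on $(s_\ell)_{\ell>m}$.
Lemma~\ref{lem:lock} gives $\delta\ge k/n$.
\end{proof}

\begin{remark}
The sets $W_i$ in Lemma~\ref{lem:exposure} depend on finitely many iterates. Below the threshold,
an almost surely convergent method therefore violates $(\epsilon,\delta)$-DP at a finite time.
\end{remark}

\subsection{Convex Losses}

In the family above, a record can be flat at one scale and curved at a smaller one. No convex
function of one variable behaves in this way. With two variables, however, a convex record can be
flat along a line that the method never hits, and curvature at a small enough scale goes unnoticed.

\begin{theorem}[Convex Losses]\label{thm:convex}
Let $d\ge2$, and restrict all datasets to convex records. Suppose that an
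$(\epsilon,\delta)$-private first-order method converges almost surely on every admissible dataset
whose records have a common minimizer. Then $\delta\ge1-D$.
\end{theorem}

\begin{proof}
Assume $D<1$ and rescale so that $L=1$. Put $k=\lceil(1-D)n\rceil$ and $\phi=(n-k+1)/n>D$. We
build a family of order $k$ that satisfies the hypotheses of Lemma~\ref{lem:lock}. Below, $\eta>0$
is small, and the constants in $O(\cdot)$ depend only on $n$ and $d$.

\textbf{Construction.} Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to
$0$ on $[1,\infty)$. Let $\ev_{(\ell)}$ be the coordinate vector $\ev_1$ for even $\ell$ and
$\ev_2$ for odd $\ell$. Define
\[
\cv(r)=\eta^2\sum_{\ell\ge0}s_\ell2^{-\ell}\chi(2^\ell r)\,\ev_{(\ell)},\qquad
\zv=\cv(0),\qquad
K(\pv)=\frac\eta2\|\pv\|^2+\langle\cv(\|\pv\|),\pv\rangle .
\]
For $r>0$ we have $\|\cv(r)-\zv\|\le4\eta^2r$ and $\|\cv'(r)\|+r\|\cv''(r)\|=O(\eta^2)$. Hence $K$
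is $C^1$ with $\nabla K(\mathbf 0)=\zv$, and its Hessian away from the origin is
$\eta I+O(\eta^2)$. So $K$ is strongly convex and $2\eta$-smooth. Let
\[
T_i=\Rb\ev_1\ \cup\ \{\|\pv\|\ge1\}\ \cup\bigcup_{\ell:\,i\notin B_\ell}\{2^{-\ell-1}\le\|\pv\|\le2^{-\ell}\},
\]
which is a closed set, and define
\begin{equation}\label{eq:convex}
H_i(\yv)=\max_{\pv\in T_i}\{\langle\pv,\yv\rangle-K(\pv)\},\qquad
f_i(\xv)=\min_{\yv}\big\{H_i(\yv)+\tfrac12\|\xv-\yv\|^2\big\}.
\end{equation}
As a Moreau envelope, $f_i$ is convex and $1$-smooth. Also $f_i\ge0=f_i(\zv)$, so $\zv$ is a
common minimizer. The gradient $\nabla f_i(\xv)$ is the unique $\qv$ that lies in the convex hull
of the maximizers in \eqref{eq:convex} at $\yv=\xv-\qv$.

Let $H_i^\ell$ be the same maximum with the points $0<\|\pv\|<2^{-\ell}$ omitted. It depends only
on the first $\ell+1$ letters, and every omitted term is at most $2^{-\ell}(\|\yv\|+1)$. So
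$f_i(\xv)$ is continuous in $(u,\xv)$, and by smoothness so is its gradient. This gives (F1), and
(F2) is clear. If $B_\ell=[n]$ for all $\ell\ge m$, then $T_i\cap\{\|\pv\|<2^{-m}\}$ lies on the
first axis. The dataset then does not depend on the signs $s_\ell$ with odd $\ell\ge m$.

\textbf{Maximizers.} Let $\pv\ne\mathbf 0$ be a maximizer at $\yv$, and put $r=\|\pv\|$. Its value
$\langle\pv,\yv-\cv(r)\rangle-\eta r^2/2$ is nonnegative. At least one of two cases holds.
\begin{enumerate}
\item[(a)] $T_i$ contains the sphere of radius $r$. Then $\pv$ is a positive multiple of
$\yv-\cv(r)$, and $\|\yv-\cv(r)\|\ge\eta r/2$. So $\pv$ is within $8\eta r$ of a positive multiple
of $\yv-\zv$.
\item[(b)] $\pv\in\Rb\ev_1$. Then $p_1(y_1-z_1)\ge(\eta/2-4\eta^2)r^2>0$.
\end{enumerate}
Taking small points on the first axis also shows that $H_i(\yv)>0$ whenever $y_1\ne z_1$.

\textbf{Locality.} Fix $\xv$ and let $\yv=\xv-\nabla f_i(\xv)$. The nonzero maximizers at $\yv$
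are bounded away from the origin. This is clear if $H_i(\yv)>0$, and there are none if $\yv=\zv$.
In the remaining case only (a) can occur, with $\|\yv-\cv(r)\|=\eta r/2$, and so
$r\ge\|\yv-\zv\|/\eta$.

It follows that $\yv$ is the proximal point of $\xv$ for some $H_i^\ell$. Over all words there are
only countably many such functions, so $\yv$ lies in a countable set that does not depend on the
word. In any pattern $z_1$ has no atoms. Hence almost surely $y_1\ne z_1$, and then $H_i(\yv)>0$.
Choose $\ell$ with $2^{-\ell}(\|\yv\|+1)<H_i(\yv)$. All words with the same first $\ell+1$ letters
have the same maximum and the same maximizers at $\yv$, and thus the same $f_i(\xv)$ and
$\nabla f_i(\xv)$. So every pattern is local.

\textbf{Strong Convexity.} Suppose now that $|B_\ell|<k$ for all $\ell$. Let $\hv(\xv)$ be the
solution $\pv$ of $\pv+\nabla K(\pv)=\xv$. The map $\hv$ is the gradient of the conjugate of
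$K+\frac12\|\cdot\|^2$, which is $(1+2\eta)^{-1}$-strongly convex with minimizer $\zv$. If
$\hv(\xv)\in T_i$, then $\hv(\xv)$ is the maximizer at $\xv-\hv(\xv)$, so
$\nabla f_i(\xv)=\hv(\xv)$. At every $\xv$ this holds for at least $\phi n$ indices. For almost
every $\xv$, the norm of $\hv(\xv)$ is neither zero nor a power of two, and the same indices work
in a neighborhood. The other records are convex, so $\nabla^2f\succeq\frac D2I$ almost everywhere.
Since $\nabla f$ is Lipschitz, Assumption~\ref{as:mu} follows.

\textbf{Directional Invariance.} Let $\qv=\nabla f_i(\xv)$ and $\yv=\xv-\qv$. Take
$\sigma\in\{-1,1\}^d$ with $\sigma_j(y_j-z_j)\ge0$ for all $j$. By (a) and (b), every maximizer
satisfies $\sigma_jp_j\ge-8\eta\|\pv\|$. Hence
$\langle\sigma,\pv\rangle\ge(1-16d\eta)\|\pv\|\ge\|\pv\|/2$, and so
$\sigma_jp_j\ge-16\eta\langle\sigma,\pv\rangle$. This linear inequality passes to the convex hull,
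which gives
\[
\sigma_jq_j\ge-16\sqrt d\,\eta\,\|\qv\| .
\]
The same bound holds whenever $\sigma_j(x_j-z_j)\ge0$, because then either
$\sigma_j(y_j-z_j)\ge0$ or $\sigma_jq_j>0$. Thus all normalized gradients at $\xv$ lie within
$O(\eta)$ of one orthant, and their pairwise inner products are at least $-O(\eta)$.

Let $\Delta=\|\xv-\zv\|>0$ and $b_i=\langle\dir\nabla f_i(\xv),\nabla f(\xv)\rangle$. All
gradients have norm at most $\Delta$, so $b_i\ge-O(\eta)\Delta$. At least $\phi n$ of them equal
$\hv(\xv)$, whose norm is at least $\Delta/(1+2\eta)$. Hence
$\|\nabla f(\xv)\|\ge(\phi-O(\eta))\Delta$, and
\[
\frac1n\sum_ib_i\ge\frac1n\sum_i\frac{\|\nabla f_i(\xv)\|}{\Delta}\,b_i-O(\eta)\Delta
=\frac{\|\nabla f(\xv)\|^2}{\Delta}-O(\eta)\Delta\ge(\phi-O(\eta))\|\nabla f(\xv)\| .
\]
Since $\phi>D$, this proves (F3) for small $\eta$. The records of each $S^i(u)$ are convex as
well, so Lemma~\ref{lem:lock} applies and gives $\delta\ge k/n\ge1-D$.
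\end{proof}

\subsection{Convergence with Positive Probability}

Lemma~\ref{lem:lock} intersects the convergence events of many admissible datasets, so it needs
probability one. To remove this requirement, we let unreliable records point to false minimizers,
and we choose one generic word per phase. We use two classical facts
\cite[(8.26) and (8.38)]{kechris}.

\begin{proposition}\label{prop:baire}
Let $Y$ be a compact metric space. A Borel subset of $Y$ is either meager or comeager in some
nonempty open set. A Borel map from $Y$ to a separable metric space has a continuous restriction
to some comeager set.
\end{proposition}

\begin{theorem}[Positive Probability]\label{thm:p}
Suppose that an $(\epsilon,\delta)$-private first-order method converges with probability at least
$p$ on every admissible dataset. Then
\[
\delta\ge p\,\frac{\lfloor(1-D)n/2\rfloor+1}{n}\ge\frac{p(1-D)}2 .
\]
Furthermore, $\delta\ge p/n$ holds even if all records are restricted to be $\mu$-strongly convex
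and convergence is required only when they are identical.
\end{theorem}

\begin{proof}
We show that $\delta\ge pk/n$ for any family of order $k$ with the following two properties, and
then construct two such families.
\begin{enumerate}
\item[(i)] Every pattern whose sets are eventually empty is local.
\item[(ii)] If $B_\ell=[n]$, then changing $s_\ell$ does not change the dataset.
\end{enumerate}

\textbf{Generic Words.} By (i) and Lemma~\ref{lem:regular}, the regular words are dense in every
space $w\Sigma_j^{\Nb}$. Being a $G_\delta$ set, they are comeager there.

Next, $\Pb(C^0(u))=0$ for comeager many $u\in w\Sigma_N^{\Nb}$. Otherwise, for some integer
$r\ge1$, the set $Z=\{u:\Pb(C^0(u))>1/r\}$ is comeager among the words with some prefix $w'$.
There is then a tail $v$ such that all $2^r$ words $w'(\pm1,[n])\cdots(\pm1,[n])v$, with $r$
inserted letters, lie in $Z$. These words have the same dataset and distinct targets. This gives
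$2^r$ disjoint events of probability greater than $1/r$, a contradiction.

Finally, $u\mapsto\mathbf 1_{C^i(u)}$ is a Borel map into the separable space $L^1[0,1]$, since its
distance to any fixed element is Borel by Fubini's theorem.

\textbf{The Chain.} Fix $\gamma>0$, and let $w_{-1}$ be empty. For $j=0,\dots,N$ in turn, let
$Y_j=w_{j-1}\Sigma_j^{\Nb}$. By Proposition~\ref{prop:baire}, for each $i\in[n]$ the map above is
continuous on a comeager subset $Q^i_j$ of $\pi_iY_j$. The surjection $\pi_i:Y_j\to\pi_iY_j$ is
continuous and open, so preimages of comeager sets are comeager. If $j\ge1$ and $i\in R_j$, then
\eqref{eq:blind} shows that $\pi_iY_j$ is open in $\pi_iY_{j-1}$. Hence $Q^i_{j-1}$ is also
comeager in $\pi_iY_j$. We can therefore choose a regular $u_j\in Y_j$ such that
\begin{itemize}
\item $\pi_iu_j\in Q^i_j$ for all $i\in[n]$;
\item $\pi_iu_j\in Q^i_{j-1}$ for all $i\in R_j$, if $j\ge1$;
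\item $\Pb(C^0(u_j))=0$, if $j=N$.
\end{itemize}
Append $u_j$ to the $\gamma$-chain. By (F2), $C^i(u_j)=C^i(\pi_iu_j)$. So we can take $w_j$ long
enough that $\Pb(C^i(v)\triangle C^i(u_j))\le\gamma$ for all $i\in[n]$ and all $v\in Q^i_j$
beginning with $\pi_iw_j$.

For $j\ge1$ and $i\in R_j$, these choices give
$\Pb(E^i_j)\le\Pb(C^i(u_{j-1})\setminus C^i(u_j))\le\gamma$. The dataset $S(u_0)$ is admissible,
so $\sum_{j\ge1}\Pb(E^0_j)=\Pb(C^0(u_0))\ge p$. Lemma~\ref{lem:exposure}, with $J_0=\emptyset$ and
$J_j=R_j$, yields $kp\le n\delta+e^\epsilon n(N+2)\gamma$. Let $\gamma\to0$.

\textbf{Smooth Case.} Let $k=\lfloor(1-D)n/2\rfloor+1$. We define $g_i=g_i^u$ recursively. Let
$U_\pm$ be the intervals of radius $\rho$ about $\pm\frac1{10}$, one of which is $I_1$. Let $u^+$
be $u$ without its first letter. The \emph{copy} on $U_\pm$ is the function
$x\mapsto\rho\,g_i^{u^+}((x\mp\frac1{10})/\rho)$.
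\begin{itemize}
\item If $i\notin B_0$, then $g_i$ is the copy on $I_1$ and equals $h$ elsewhere.
\item If $i\in B_0$, then $g_i$ is the copy on both $U_+$ and $U_-$, is linear between them, and
equals $\sgn(x)\min\{|h(x)|,|h(-x)|\}$ for $|x|\ge\frac1{10}+\rho$.
\end{itemize}
Stopping the recursion at a finite depth with the function $x$ gives a uniformly convergent
sequence of approximations. By induction, each is continuous, satisfies $g_i(\pm1)=\pm1$, is
bounded by $1$ on $I_0$, and has integral zero over $I_0$. Its slopes lie in $[-\frac1{100},2]$,
the only negative one being $-\rho/(\frac1{10}-\rho)$. These properties pass to the limit. With the
records \eqref{eq:lift}, (F1) and (F2) follow. Changing $s_0$ replaces $h(x)$ by $-h(-x)$ on
$|x|\ge\frac1{10}+\rho$. So the second rule does not depend on $s_0$, which gives (ii).

On the $\ell$th shell we have $|h|\ge\rho^{\ell+1}$. By self-similarity, $|g_i|\le|h|$ there for
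all $i$, and $g_i=h$ for $i\notin B_\ell$. If $|B_\ell|<k$, then $n-2|B_\ell|\ge Dn$ and
$\bar g'\ge\frac{1+D}4-\frac1{100}\ge\frac D4$. Lemma~\ref{lem:lift} gives (F3).

Suppose that $B_\ell=\emptyset$ for all $\ell\ge m$. For $\ell\ge m$, the first $\ell$ letters
determine $g_i$ outside at most $2^m$ intervals of radius $\rho^\ell$, on each of which its
integral is zero. These intervals shrink to points obtained from $z$ by changing some of the first
$m$ signs. Each such point has no atoms, which gives (i).

\textbf{Strongly Convex Case.} Let $k=1$, and let $m$ be the first position with $i\in B_m$. Put
$g_i=h$ outside $I_m$ and $g_i(x)=x-c_m$ on $I_m$. If there is no such position, put $g_i=h$. All
slopes lie in $[\frac12,2]$, so each record \eqref{eq:lift} is $\mu$-strongly convex. The records
are identical when all sets are empty. Properties (F2), (F3), and (ii) are immediate. The first
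$\ell$ letters either determine $g_i$ completely, or imply that $g_i=h$ outside $I_\ell$ and
$\int_{I_\ell}g_i=0$. This gives (F1) and (i).
\end{proof}

Running the method of Theorem~\ref{thm:exact} with probability $p$, and publishing zeros
otherwise, shows that the first bound is tight within a factor of two and exact for $D=1$. The
factor of two between Theorems~\ref{thm:exact} and~\ref{thm:p} cannot be removed. For $D$ near
one, high probability costs about half as much as probability one.

\begin{proposition}\label{prop:whp}
Let $d=1$ and $\gamma>0$, and let $k\le n$ be an integer with $k\ge(\frac{1-D}{1+D}+\gamma)n$. Some
$(0,k/n)$-private method converges with probability at least $1-e^{-\gamma^2n/2}$ on every
admissible dataset.
\end{proposition}

\begin{proof}
Draw one uniformly random $k$-subset $R$. Call $x$ \emph{certified} if
$\sum_{i\in R}\sgn f_i'(x)>(1-D)n-k$. Enumerate the rationals, and let $x_t$ be the smallest
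certified one among the first $t$, or zero if there is none. Only the records in $R$ are used,
which gives privacy.

By Assumption~\ref{as:D}, no $x<x^*$ is certified. For $x>x^*$, the sum has mean at least
$Dk\ge(1-D)n-k+\gamma n$. By Hoeffding's inequality for sampling without replacement
\cite{hoeffding}, $x$ is certified with probability at least $1-e^{-\gamma^2n/2}$. Fix rationals
decreasing to $x^*$. By the reverse Fatou lemma, infinitely many of them are certified with at
least this probability, and then $x_t\to x^*$.
\end{proof}

\section{Last-iterate Privacy Analysis}

The lower bounds above come from observing many iterates together. If training stops at a time
chosen independently of the run and only that iterate is released, the required $\delta$ is
exponentially small in $Dn$, uniformly in time and dimension. Our method follows the
propose-test-release scheme of \cite{dworklei}, with the truncated Laplace noise of \cite{geng}.
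We make no claim about its efficiency.

We need a finite-query version of Proposition~\ref{prop:stable}. Put $\kappa=L/\mu$. Let
$\mathcal V_t$ be the set of $\mu$-strongly convex, $L$-smooth functions $V$ whose minimizer
$\zv_V$ has norm at most $t$. For $0<\tau_t<1$, let $\Gamma_t$ be a finite $\tau_t$-net of the
ball of radius $(1+\kappa)t$ about the origin. Define
\[
\sigma_S(V)=\min_{\xv\in\Gamma_t\setminus\{\zv_V\}}\ \sum_{i=1}^n\langle\dir\nabla f_i(\xv),\dir\nabla V(\xv)\rangle .
\]
This score uses only queries on $\Gamma_t$. Replacing one record changes it by at most $2$.

\begin{lemma}\label{lem:score}
For any dataset $S$, if $V,V'\in\mathcal V_t$ both have score at least $1$, then
$\|\zv_V-\zv_{V'}\|\le4n\kappa\tau_t$.
\end{lemma}

\begin{proof}
Let $\xv$ minimize $V+V'$. Then $2\mu\|\xv-\zv_V\|\le\|\nabla V'(\zv_V)\|\le2Lt$, so some
$\xv'\in\Gamma_t$ lies within $\tau_t$ of $\xv$. The vectors $\nabla V(\xv)=-\nabla V'(\xv)$ have
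norm $G\ge\mu\|\zv_V-\zv_{V'}\|/2$. If $G>L\tau_t$, then $\xv'$ minimizes neither function, and
$\|\dir\nabla V(\xv')+\dir\nabla V'(\xv')\|\le4L\tau_t/G$. Adding the two score inequalities at
$\xv'$ gives $2\le4nL\tau_t/G$. In either case $G\le2nL\tau_t$.
\end{proof}

\begin{theorem}[Last-iterate Privacy]\label{thm:last}
Let $\epsilon>0$, $Dn\ge8$, and $\delta=e^{-\epsilon(Dn-8)/4}$. There is a first-order method that
converges almost surely on every admissible dataset and for which each single iterate $\xv_t$ is
$(\epsilon,\delta)$-DP.
\end{theorem}

\begin{proof}
Take $\tau_t=\delta/(8n\kappa t)$ and $a=(Dn-4)/2\ge2$. At time $t$, let
$\sigma_S^*=\sup_{V\in\mathcal V_t}\sigma_S(V)$, and select $V$ with $\sigma_S(V)>\sigma_S^*-1$.
The score depends on $V$ only through the finite list $(\dir\nabla V(\xv))_{\xv\in\Gamma_t}$, so
$V$ can be selected measurably from a fixed countable subfamily. Draw $\nu$ with density
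proportional to $e^{-\epsilon|\nu|/2}$ on $[-a,a]$, and draw $\zeta_t\sim\mathcal N(0,I)$. Publish
\[
\xv_t=\zv_V+\zeta_t/t\quad\text{if }\sigma_S^*+\nu>4+a,\qquad\xv_t=\mathbf 0\quad\text{otherwise}.
\]

\textbf{Privacy.} Let $S,S'$ be neighbors. The densities of $\sigma_S^*+\nu$ and
$\sigma_{S'}^*+\nu$ have ratio at most $e^\epsilon$ on their common support. The mass of either
outside that support is at most
\[
\frac{e^\epsilon-1}{2(e^{\epsilon a/2}-1)}\le\frac12e^{-\epsilon(a-2)/2}=\frac\delta2 .
\]
So the outcome of the test is $(\epsilon,\delta/2)$-DP. If the test cannot pass on one of the two
datasets, both outputs are the same post-processing of this outcome, and we are done. Otherwise
$\sigma_S^*,\sigma_{S'}^*>4$, and the selected functions satisfy $\sigma_S(V)>3$ and
$\sigma_S(V')>1$. By Lemma~\ref{lem:score}, $\|\zv_V-\zv_{V'}\|\le\delta/(2t)$. The two Gaussian
laws are then within $\delta/2$ in total variation, so $\xv_t$ is $(\epsilon,\delta)$-DP.

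\textbf{Convergence.} If $S$ is admissible and $t\ge\|\xv^*\|$, then $f\in\mathcal V_t$ and
$\sigma_S(f)\ge Dn=4+2a$. The test passes almost surely, and Lemma~\ref{lem:score} gives
$\|\zv_V-\xv^*\|\le\delta/(2t)$. Finally, $\zeta_t/t\to\mathbf 0$ almost surely.
\end{proof}

\begin{remark}
The exponent has the right order in $Dn$. Let $m=\lceil Dn\rceil$. For any $\zv$, the dataset with
$m$ records equal to $\frac L2\|\xv-\zv\|^2$ and the rest zero is admissible. Apply group privacy
to two choices of $\zv$ and let $t\to\infty$. Any almost surely convergent method whose single
iterates are $(\epsilon,\delta)$-DP then has $\delta\ge e^{-m\epsilon}/m$.
\end{remark}

\section{Conclusion}

We determined how far per-step privacy can be strengthened while keeping almost sure convergence
under directional invariance. Any single iterate can be protected with
$\delta=e^{-\Omega(\epsilon Dn)}$. Protecting the trajectory costs exactly
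$\delta=(\lfloor(1-D)n\rfloor+1)/n$, and no finite $\epsilon$, choice of noise, or use of momentum
lowers this value. The quantity $1-D$ is therefore, up to rounding, the fraction of the data that
must be given up. The same holds for convex losses once $d\ge2$.

Some questions are left unresolved. For fixed $p<1$, $d=1$, and $n\to\infty$, our results place
the optimal $\delta/p$ between $(1-D)/2$ and $(1-D)/(1+D)$, and we do not know its value. Our lower
bounds do not cover $L<9\mu/D$. They also do not quantify the time at which privacy fails, and
bounding that time in terms of a prescribed convergence rate is a natural next problem.

\end{document}
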